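# Lipschitz sensitivity of efficient values in convex programming on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex vector programs whose objective and right-hand side lie in Hilbert spaces of arbitrary dimension. Suppose that the upper images are nonempty, closed and $M$-Lipschitz on a bounded open convex set of right-hand sides. Suppose also that a unit functional $T_0$ is bounded below on them and satisfies $\langle T_0,y\rangle\ge\alpha\|y\|$ on the ordering cone, with $\alpha>0$. We prove that the efficient values have an $L$-Lipschitz selection for every $L>M/\alpha$, and that this dimension-free bound is sharp. If the constraint space is separable, the selection is Gâteaux differentiable almost everywhere and its derivative determines the Lagrange multipliers. Lipschitz selections can fail to exist, even locally, for every cone without a bounded base. They can also fail in every reflexive space not isomorphic to a Hilbert space, when it serves as both objective and constraint space and the cone has interior points.

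*Keywords:* Vector optimization; Sensitivity; Lipschitz selection; Lagrange multiplier; Hilbert space

## 1. Introduction

Sensitivity analysis asks how the optimum of a program responds to changes in its data. The optimal value of a scalar convex program is a convex function of the right-hand side, and so it is locally Lipschitz under mild conditions. A vector program has a whole set of efficient values. One must either differentiate that set, as in [1,2], or single out some of its points and follow them.

Balbás and Jiménez Guerra [3] take the second route. They fix a strictly positive operator $T$ and assume that the $T$-optimal solutions have a differentiable selection. Jiménez Guerra, Melguizo and Muñoz-Bouzo [4] describe the sensitivity of the $T$-optimal values through the solutions of a dual program and the derivative of those solutions. Both works allow Banach spaces of any dimension. For a fixed $T$, some differentiability has to be assumed, since the $T$-optimal value can be a nowhere differentiable function (Example 11). This suggests a question. If $T$ may vary slightly with the right-hand side, for which ordered spaces does convexity alone produce efficient values with bounded sensitivity?

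The usual selection methods do not answer it. The Steiner point of a compact convex subset of $\mathbb R^m$ need not be efficient, and its Lipschitz constant has order $\sqrt m$. This order is optimal among selectors of all such sets, and no Lipschitz selector exists in infinite dimension [5]. Nearest points depend on the set only in a $1/2$-Hölder way [6]. The closest results that we know are the stability theory of cone extremal points in [7] and the parametric variational principles of [8,9], which give semicontinuous or continuous dependence on a parameter.

The present paper uses the joint convexity of the program in the objective and the right-hand side. When both lie in Hilbert spaces, we obtain Lipschitz selections with a sharp constant that involves neither dimension, and no compactness is needed. The construction is a graph transform, in the manner of Hadamard, for a proximal mapping. It is controlled by the indefinite form $\|y\|^2-\|b\|^2$, familiar from the theory of invariant subspaces in Krein spaces [10]. Its convergence is proved by doubling the variables, as in [11].

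Section 2 fixes the notation. Section 3 proves two properties of an auxiliary family of maps (Theorems 3 and 4). In Section 4, Theorem 7 gives the selection, Theorem 8 relates its derivative to the multipliers, and Theorem 9 treats $m$ objectives with the componentwise order, where the optimal constant has order $\sqrt m$. Section 5 shows that the bound is sharp and that the hypotheses on the cone and on the spaces cannot be omitted (Theorems 12 and 13).

## 2. Notations and preliminaries

Let $X,Y,Z$ be nonzero real Banach spaces, with $Y$ and $Z$ ordered by closed convex pointed cones $Y_+$ and $Z_+$. Let $B\subset X$ be convex, let $f:B\to Y$ and $g:B\to Z$ be convex, and let $V\subset Z$ be nonempty, open and convex. For $b\in V$ consider

$$\left.\begin{array}{c}\operatorname{Min} f(x)\\ x\in B,\ g(x)\le b\end{array}\right\}\quad(1_b)$$

and its *upper image*

$$U(b)=\{f(x)\mid x\in B,\ g(x)\le b\}+Y_+ .$$

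The set $\{(y,b)\mid b\in V,\ y\in U(b)\}$ is convex. A feasible value is *efficient* if no other feasible value lies below it. An *efficient selection* assigns to each $b$ an efficient value of $(1_b)$.

Let $W$ be an order complete Banach lattice. Let $T:Y\to W$ be linear, continuous and strictly positive, that is, $T(Y_+\setminus\{0\})\subset W_+\setminus\{0\}$. As in [3,4], a feasible point $x_b$ and its value $f(x_b)$ are *$T$-optimal* if $Tf(x_b)\le Tf(x)$ for all feasible $x$. Such a value is efficient. A *Lagrange $T$-multiplier* is a positive continuous linear operator $\Lambda:Z\to W$ with

$$\inf\{Tf(x)\mid x\in B,\ g(x)\le b\}=\inf\{Tf(x)+\Lambda(g(x)-b)\mid x\in B\}.$$

**Definition 1.** Suppose that $U(b)$ is nonempty and closed for every $b\in V$. The program is *bounded on $V$* if $f(B)$ is bounded. For $M>0$, it is *$M$-regular on $V$* if
$$\operatorname{dist}(y,U(b'))\le M\|b-b'\|\qquad(b,b'\in V,\ y\in U(b)).$$

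The sets $U(b)$ are closed, for instance, if $B$ is weakly compact and $f,g$ are continuous. The next lemma is a standard argument; compare [12].

**Lemma 2.** *Let the program be bounded on $V$, with $\operatorname{diam}f(B)\le D$ and $D>0$. Let $V_0\subset V$ be open and convex, and suppose that $V$ contains the closed ball of radius $r>0$ about each point of $V_0$. Then the program is $(D/r)$-regular on $V_0$.*

**Proof.** Take $b\ne b'$ in $V_0$ and $y=f(x)+k$, with $x$ feasible for $b$ and $k\in Y_+$. Put
$$c=b'+r\frac{b'-b}{\|b'-b\|},\qquad t=\frac{\|b'-b\|}{r+\|b'-b\|},$$
so that $c\in V$ and $b'=(1-t)b+tc$. If $x'$ is feasible for $c$, then $(1-t)f(x)+tf(x')+k\in U(b')$. This point is within $tD$ of $y$. ∎

Hilbert spaces are identified with their duals. The cone $Y_+$ of a Hilbert space *has a bounded base* if there are a unit vector $T_0$ and $\alpha\in(0,1]$ such that

$$\langle T_0,y\rangle\ge\alpha\|y\|\qquad(y\in Y_+).\tag{2}$$

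Every closed convex pointed cone in finite dimension has this property. Under (2), every $T$ with $\|T-T_0\|<\alpha$ is strictly positive.

We use the following facts about a continuous convex function $G$ on a Hilbert space [13]. The subdifferential $\partial G$ is monotone and obeys the sum rule. Its graph is closed under strong convergence of the points and weak convergence of bounded sequences of subgradients. For $\tau>0$, the proximal mapping $(I+\tau\partial G)^{-1}$ is everywhere defined and nonexpansive.

## 3. Two properties of an auxiliary family of maps

In this section $Y$ and $Z$ are Hilbert spaces, $F:Y\times Z\to\mathbb R$ is convex and $K$-Lipschitz, and $\eta>0$. Thus every subgradient $(p,q)$ of $F$ satisfies $\|p\|,\|q\|\le K$.

The construction is motivated by the flow $\dot y=-\nabla_yF$, $\dot b=\nabla_bF$. For smooth $F$, the quantity $\|y-y'\|^2-\|b-b'\|^2$ does not increase along two trajectories. We look for a nonexpansive graph that is invariant under a discrete version of this flow.

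For bounded maps $h,h':Z\to Y$ put

$$\rho(h,h')=\sup_{b,b'\in Z}\left(\|h(b)-h'(b')\|^2-\|b-b'\|^2\right).$$

Then $\|h-h'\|_\infty^2\le\rho(h,h')<\infty$, and $\rho(h,h)=0$ if $h$ is nonexpansive.

**Theorem 3.** *For each $\tau>0$ there is a bounded nonexpansive map $h_\tau:Z\to Y$ with the following property. For every $b\in Z$ there are $c\in Z$ and $(p,q)\in\partial F(h_\tau(b),c)$ such that*

$$b=c+\tau q,\qquad h_\tau(c)=h_\tau(b)+\tau\big(p+\eta h_\tau(b)\big).\tag{3}$$

*In particular, $\|p+\eta h_\tau(b)\|\le\|q\|$.*

**Proof.** Put $G(y,c)=F(y,c)+\frac\eta2\|y\|^2$ and $J=(J_1,J_2)=(I+\tau\partial G)^{-1}$. The equality $(y,c)=J(w,b)$ means that

$$w=y+\tau(p+\eta y),\qquad b=c+\tau q\qquad\text{for some }(p,q)\in\partial F(y,c).$$

Let also $(y',c')=J(w',b')$. Expanding the squares and using the monotonicity of $\partial F$, we obtain

$$(1+2\tau\eta)\|y-y'\|^2+\|c-c'\|^2\le\|w-w'\|^2+\|b-b'\|^2.\tag{4}$$

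Let $\lambda=(1+2\tau\eta)^{-1/2}<1$. Let $\mathcal C$ be the set of $\lambda$-Lipschitz maps $h:Z\to Y$ with $\|h\|_\infty\le K/\eta$. For $h\in\mathcal C$ and $b\in Z$, the map $w\mapsto h(J_2(w,b))$ is a strict contraction of $Y$. Denote its fixed point by $w_b$, and define

$$(\Gamma h)(b)=J_1(w_b,b).$$

Since $\|w_b\|\le K/\eta$, we have
$$\|(\Gamma h)(b)\|\le\frac{K/\eta+\tau K}{1+\tau\eta}=\frac K\eta .$$
For $h,h'\in\mathcal C$, apply (4) to the corresponding fixed points $w=h(c)$ and $w'=h'(c')$. This gives

$$\|(\Gamma h)(b)-(\Gamma h')(b')\|^2\le\lambda^2\big(\|b-b'\|^2+\rho(h,h')\big).$$

Taking $h=h'$ shows that $\Gamma(\mathcal C)\subset\mathcal C$. The same inequality yields

$$\rho(\Gamma h,\Gamma h')\le\lambda^2\rho(h,h').$$

Hence $\|\Gamma^{k+1}0-\Gamma^k0\|_\infty\le\lambda^k\rho(\Gamma0,0)^{1/2}$, and the iterates converge uniformly to some $h_\tau\in\mathcal C$.

The map $\Gamma$ is continuous for the uniform norm, because on $\mathcal C$

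$$\rho(h,h')\le\sup_{t\ge0}\left((\|h-h'\|_\infty+\lambda t)^2-t^2\right)=\frac{\|h-h'\|_\infty^2}{1-\lambda^2}.$$

Therefore $\Gamma h_\tau=h_\tau$, which is (3). The last assertion follows from $\|h_\tau(c)-h_\tau(b)\|\le\|c-b\|$. ∎

The set of points at which a convex function has a small subgradient need not be weakly closed, so a weak limit of these maps would not suffice. They do, however, converge in norm.

**Theorem 4.** *For all $\tau,\sigma>0$,*
$$\|h_\tau-h_\sigma\|_\infty^2\le 3K^2(\tau+\sigma)/\eta .$$

**Proof.** Write $\Theta(b,b')=\|h_\tau(b)-h_\sigma(b')\|^2-\|b-b'\|^2$ and $\rho=\sup\Theta$. Given $\delta>0$, choose $b,b'$ with $\Theta(b,b')\ge\rho-\delta$, and put $y=h_\tau(b)$ and $y'=h_\sigma(b')$. Let $(c,p,q)$ and $(c',p',q')$ be given by Theorem 3 for $(h_\tau,b)$ and $(h_\sigma,b')$. Set $a=p+\eta y$ and $a'=p'+\eta y'$. By (3),

$$\rho\ge\Theta(c,b')=\Theta(b,b')+2\tau\big(\langle a,y-y'\rangle+\langle q,b-b'\rangle\big)+\tau^2\big(\|a\|^2-\|q\|^2\big).$$

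Consequently

$$\langle a,y-y'\rangle+\langle q,b-b'\rangle\le\frac{\delta}{2\tau}+\frac{\tau K^2}{2}.$$

In the same way, $\Theta(b,c')\le\rho$ gives

$$\langle a',y'-y\rangle+\langle q',b'-b\rangle\le\frac{\delta}{2\sigma}+\frac{\sigma K^2}{2}.$$

Now $c-c'=b-b'-(\tau q-\sigma q')$, and $|\langle q-q',\tau q-\sigma q'\rangle|\le2K^2(\tau+\sigma)$. The monotonicity of $\partial F$ therefore implies

$$\eta(\rho-\delta)\le\eta\|y-y'\|^2\le\langle a-a',y-y'\rangle+\langle q-q',c-c'\rangle\le\frac\delta{2\tau}+\frac\delta{2\sigma}+\frac52K^2(\tau+\sigma).$$

Letting $\delta\to0$ completes the proof. ∎

**Corollary 5.** *Suppose that $F(\cdot,b)$ is bounded below for some $b$. Let $V\subset Z$ be bounded and let $L,\delta>0$. There is an $L$-Lipschitz map $y:V\to Y$ such that for every $b\in V$ there are sequences $(y_k,b_k)\to(y(b),b)$ and $(p_k,q_k)\in\partial F(y_k,b_k)$ with*

$$\|p_k\|\le\frac{\|q_k\|}{L}+\delta .$$

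**Proof.** Replacing $F$ by $F(y,b/L)$ and $V$ by $LV$, we may assume that $L=1$. The function $b\mapsto F(0,b)-\inf F(\cdot,b)$ is finite and Lipschitz. Hence it is at most some $C>0$ at all points within distance $1$ of $V$.

Take $\eta=\delta^2/(2C)$. By Theorem 4, the maps $h_\tau$ converge uniformly as $\tau\to0$ to a nonexpansive map $y$.

Fix $b\in V$ and a sequence $\tau_k\downarrow0$ with $\tau_kK\le1$. Put $y_k=h_{\tau_k}(b)$, and let $(b_k,p_k,q_k)$ be the triple $(c,p,q)$ of Theorem 3. Then $\|b_k-b\|\le\tau_kK$, and convexity gives
$$\langle p_k,y_k\rangle\ge F(y_k,b_k)-F(0,b_k)\ge-C.$$
Thus
$$\|p_k\|^2\le\|p_k+\eta y_k\|^2+2\eta C\le\|q_k\|^2+\delta^2.\qquad∎$$

In particular, if $F$ is $M$-Lipschitz in $b$, then $F(\cdot,b)$ has at $y(b)$ a subgradient of norm at most $M/L+\delta$. So for such functions, approximate critical points can be chosen as a Lipschitz function of the parameter.

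## 4. Sensitivity analysis

Let $Y$ and $Z$ be Hilbert spaces, and let the program be $M$-regular on $V$. Define

$$d(y,b)=\inf\{\|y-y'\|+M\|b-b'\|\mid b'\in V,\ y'\in U(b')\}.$$

This function is convex on $Y\times Z$, $1$-Lipschitz in $y$ and $M$-Lipschitz in $b$. By regularity, $d(y,b)=\operatorname{dist}(y,U(b))$ for $b\in V$.

**Lemma 6.** *Let $b\in V$ and $(-n,q)\in\partial d(y,b)$. Then $\|q\|\le M\|n\|$. If $\|n\|<1$, then $y\in U(b)$ and $y$ minimizes $\langle n,\cdot\rangle$ on $U(b)$.*

**Proof.** Suppose that $y\notin U(b)$. The subgradient inequality at the nearest point of $U(b)$ gives $\|n\|\ge1$, while $\|q\|\le M$.

Suppose that $y\in U(b)$. Then
$$\langle q,b'-b\rangle\le\langle n,y'-y\rangle\qquad(b'\in V,\ y'\in U(b')).$$
Taking $b'=b$ proves minimality. Taking for $y'$ the point of $U(b')$ nearest to $y$ gives $\langle q,b'-b\rangle\le M\|n\|\|b'-b\|$. Since $V$ is open, $\|q\|\le M\|n\|$. ∎

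**Theorem 7.** *Let $Y$ and $Z$ be Hilbert spaces, let $V$ be bounded, and let the program be $M$-regular on $V$. Suppose that $T_0$ satisfies (2) and is bounded below on some $U(b)$, $b\in V$.*

(i) *Let $0<\theta<\pi/2$, $\sin\theta<\alpha$ and $L>M/\sin\theta$. There is an $L$-Lipschitz map $y:V\to Y$ such that each $y(b)$ is a $T_b$-optimal value of $(1_b)$ for a strictly positive functional $T_b$ whose angle with $T_0$ is at most $\theta$. In particular, an $L$-Lipschitz efficient selection exists for every $L>M/\alpha$.*

(ii) *Let $0<\varepsilon<\alpha$, $b_0\in V$, and let $y_0$ be a $T_0$-optimal value of $(1_{b_0})$. There is a $(4M/\varepsilon)$-Lipschitz map $y:V\to Y$ with $y(b_0)=y_0$ such that each $y(b)$ is $T_b$-optimal for some $T_b$ with $\|T_b-T_0\|\le\varepsilon$.*

**Proof.** In case (i) put $s=M/L$ and $\kappa=0$. In case (ii) put $s=\varepsilon/4$, $L=M/s$ and $\kappa=2s$, and translate $f$ so that $y_0=0$. Let $R=3/(1-s)$ and

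$$F(y,b)=\langle T_0,y\rangle+R\,d(y,b)+\kappa\|y\|.$$

For $b\in V$ we have

$$F(y,b)\ge\inf_{y'\in U(b)}\langle T_0,y'\rangle+\kappa\|y\|.\tag{5}$$

So Corollary 5 applies. We use it with a number $\delta\in(0,1/2)$, to be fixed below in terms of $s$ and $\theta$ only.

Fix $b\in V$ and take the sequences of Corollary 5. We may assume that $b_k\in V$. By the sum rule,
$$p_k=T_0-N_k+\kappa\omega_k,\qquad\|\omega_k\|\le1,\qquad(-N_k,q_k)\in R\,\partial d(y_k,b_k).$$
Lemma 6 gives $\|q_k\|\le M\|N_k\|$. Hence

$$\|p_k\|\le s\|N_k\|+\delta,\qquad\|T_0-N_k\|\le s\|N_k\|+\kappa+\delta,\tag{6}$$

and therefore

$$\frac{1-\kappa-\delta}{1+s}\le\|N_k\|\le\frac{1+\kappa+\delta}{1-s}\le\frac2{1-s}.\tag{7}$$

Pass to a subsequence along which $(p_k,q_k,N_k)$ converges weakly to $(p,q,N)$. Then $(p,q)\in\partial F(y(b),b)$, $(-N,q)\in R\,\partial d(y(b),b)$ and $\|N\|<R$. By Lemma 6, $y(b)$ belongs to $U(b)$ and minimizes $\langle N,\cdot\rangle$ there.

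In case (i), choose $\delta$ so that $s+\delta(1+s)/(1-\delta)\le\sin\theta$. By (6) and (7), $\|T_0-N_k\|\le\|N_k\|\sin\theta$, that is,

$$1+\|N_k\|^2\cos^2\theta\le2\langle T_0,N_k\rangle .$$

This inequality passes to the weak limit. It implies that $N\ne0$ and $\langle T_0,N\rangle\ge\|N\|\cos\theta$. A positive multiple of $N$ then lies within $\sin\theta<\alpha$ of $T_0$, so $N$ is strictly positive.

In case (ii) we have $s<1/4$, so we can choose $\delta$ with

$$\kappa':=\frac{s(1+2s+\delta)}{1-s}+\delta<2s=\kappa .$$

By (6) and (7), $\|p\|\le\kappa'$ and $\|T_0-N\|\le\kappa'+\kappa<\varepsilon$. Again $N$ is strictly positive. If $b=b_0$, then $F(0,b_0)=0$, and (5) gives

$$\kappa\|y(b_0)\|\le F(y(b_0),b_0)-F(0,b_0)\le\langle p,y(b_0)\rangle\le\kappa'\|y(b_0)\|.$$

Thus $y(b_0)=0$.

In both cases write $y(b)=f(x_b)+k$, with $x_b$ feasible and $k\in Y_+$. Minimality and strict positivity force $k=0$. Hence $y(b)$ is $T_b$-optimal for $T_b=N$. ∎

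The identity in the next theorem is of the kind obtained in [3] for a selection assumed to be differentiable. Theorem 7 now supplies the selection.

**Theorem 8.** *Let $Z$ be separable and let $y$ be one of the selections of Theorem 7. Then $y$ is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure on $Z$. At each point $b$ of differentiability:*

(i) *the contingent and adjacent cones to the graph of $y$ at $(b,y(b))$ both equal the graph of $y'(b)$;*

(ii) *for every strictly positive $T:Y\to W$ for which $y(b)$ is $T$-optimal, in particular for $T=T_b$, the program $(1_b)$ has exactly one Lagrange $T$-multiplier, namely*
$$\Lambda=-T\circ y'(b).$$

**Proof.** A Lipschitz map from an open subset of a separable Banach space into a Hilbert space is Gâteaux differentiable outside a Gaussian null set [14, Chapter 6]. Since $y$ is Lipschitz,
$$\frac{y(b+t_ku_k)-y(b)}{t_k}\to y'(b)u$$
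whenever $t_k\downarrow0$ and $u_k\to u$. This proves (i).

Write $y(c)=f(x_c)$ with $x_c$ feasible for $c$, and put $\Lambda=-Ty'(b)$. For $z\in Z_+$ and small $t>0$, the point $x_{b-tz}$ is feasible for $b$. Hence $Ty(b-tz)\ge Ty(b)$, and so $\Lambda z\ge0$.

Let $x\in B$ and $c=b+t(b-g(x))$, with $t>0$ small. The point $(x_c+tx)/(1+t)$ is feasible for $b$, so

$$(1+t)Ty(b)\le Ty(c)+tTf(x).$$

Subtract $Ty(b)$, divide by $t$ and let $t\downarrow0$. We get
$$Ty(b)\le Tf(x)+\Lambda(g(x)-b).$$
Equality holds at $x=x_b$, because $\Lambda\ge0$. Thus $\Lambda$ is a multiplier.

If $\Lambda'$ is any multiplier, then $Ty(b)\le Ty(c)+\Lambda'(c-b)$ for all $c\in V$. Differentiating in the directions $u$ and $-u$ gives $\Lambda'u=\Lambda u$. ∎

We now specialize to finitely many objectives.

**Theorem 9.** *Let $Y=\mathbb R^m$, with the Euclidean norm and $Y_+=\mathbb R^m_+$.*

(i) *Let $Z$ be a Hilbert space, let $V$ be bounded, and let the program be $M$-regular on $V$. If the sum of the objectives is bounded below on the feasible set for some $b\in V$, there is an $L$-Lipschitz efficient selection for every $L>M\sqrt m$.*

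(ii) *For $m\ge7$ there is a linear program with $Z=\mathbb R^m$ that satisfies these hypotheses with $M=4$, and for which every efficient selection has Lipschitz constant at least $\sqrt m/6$.*

**Proof.** For (i), apply Theorem 7 with $T_0=m^{-1/2}(1,\dots,1)$ and $\alpha=m^{-1/2}$.

For (ii), define

$$P_m(b)=\Big\{z\in[-1,1]^m\ \Big|\ \sum_iz_i\ge0,\quad\frac1m\Big(2(z_j-1)-\sum_iz_i\Big)\le b_j\ \ (1\le j\le m)\Big\}.$$

These sets increase with $b$, and they contain $(1,\dots,1)$ whenever all $b_j\ge-1$.

Let $b=-(3/m)e_j$. Inside the cube, $P_m(b)$ is described by the two inequalities $\sum_iz_i\ge0$ and $\sum_iz_i\ge2z_j+1$. If $z_j>-1/2$, both remain true when $z_j$ is slightly decreased. So every minimal point of $P_m(b)$ has $z_j\le-1/2$. On the other hand, every point of $P_m(0)$ has a nonnegative coordinate. We conclude that

$$\text{for each }z\in P_m(0)\text{ there is }j\text{ such that }\|z-z'\|\ge\tfrac12\text{ for all minimal }z'\in P_m\big(-\tfrac3me_j\big).\tag{8}$$

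Now minimize $f(z)=z/\sqrt m$ over $P_m(b)$, with $Z_+=\mathbb R^m_+$. This program is bounded on the open unit ball, with $D=2$. By Lemma 2 it is $4$-regular on $V=\{\|b\|<1/2\}$. The points $-(3/m)e_j$ belong to $V$. By (8), an efficient selection has Lipschitz constant at least
$$\frac{1/(2\sqrt m)}{3/m}=\frac{\sqrt m}6.\qquad∎$$

## 5. Necessity of the hypotheses

**Example 10.** *The bound $M/\alpha$ is sharp.* Let $0<\alpha<1$, $\gamma>0$ and $X=B=Y=Z=\mathbb R^2$. Let $V$ be the open unit disc, and put

$$Y_+=\{y\mid y_1\ge\alpha\|y\|\},\qquad A=\operatorname{diag}(\gamma,1),\qquad Z_+=A^{-1}Y_+ .$$

With $f(x)=x$ and $g(x)=-A^{-1}x$ we have $U(b)=-Ab+Y_+$. The only efficient selection is $b\mapsto-Ab$, whose Lipschitz constant is at least $1$.

Every $N$ in the unit ball of the dual cone $Y_+^*$ satisfies $|N_2|\le\alpha$. Therefore

$$\operatorname{dist}(Au,Y_+)=\max_{N\in Y_+^*,\ \|N\|\le1}\big(-\langle N,Au\rangle\big)\le\sqrt{\alpha^2+\gamma^2}\,\|u\| .$$

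So the program is $M$-regular with $M=\sqrt{\alpha^2+\gamma^2}$. Letting $\gamma\to0$ shows that the factor $1/\alpha$ cannot be reduced.

**Example 11.** *The functional must be allowed to vary.* Let $\varphi:[0,1]\to\mathbb R$ be continuous, and let $B\subset\mathbb R^3$ be the convex hull of the curve $(t,(1-t)^2,\varphi(t))$. With the usual orders, take

$$f(x)=(x_2+x_3,\ x_2-x_3),\qquad g(x)=x_1,\qquad Ty=y_1+y_2,\qquad V=(0,1).$$

The function $(1-t)^2$ is strictly convex and decreasing. By Jensen's inequality, the only $T$-optimal point is $(b,(1-b)^2,\varphi(b))$. If $\varphi$ is nowhere differentiable, so is the $T$-optimal value.

**Theorem 12.** *Let $Y$ be a Hilbert space.*

(i) *Suppose that $Y_+$ has a bounded base. For every Hilbert space $Z$ and every program bounded on $V$, each point of $V$ has a neighborhood on which there is a Lipschitz efficient selection.*

(ii) *Suppose that $Y_+$ has no bounded base. There is a program bounded on a ball $V$ of $Z=\ell^2$, with $Z_+=\ell^2_+$, $B$ weakly compact and $f,g$ linear and continuous, that has no Lipschitz efficient selection on any nonempty open subset of $V$.*

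**Proof.** Part (i) follows from Lemma 2 and Theorem 7.

For (ii), we first recall a known property of such cones (see [15]), with its proof. If $\Pi$ is an orthogonal projection of finite rank and $\delta>0$, there is a unit vector $u\in Y_+$ with $\|\Pi u\|<\delta$.

Otherwise $\|\Pi y\|\ge\delta\|y\|$ on $Y_+$. The cone $\Pi(Y_+)$ is then pointed, and it is closed by weak compactness. So some $T$ in the range of $\Pi$ satisfies $\langle T,z\rangle\ge\|z\|$ on $\Pi(Y_+)$. This gives $\langle T,y\rangle\ge\delta\|y\|$ on $Y_+$, a contradiction.

We can therefore choose unit vectors $u_j\in Y_+$ with $|\langle u_i,u_j\rangle|\le4^{-j}$ for $i<j$. Their Gram matrix differs from the identity by less than $1/2$ in Hilbert–Schmidt norm. Thus $Se_j=u_j$ defines an isomorphic embedding $S:\ell^2\to Y$ with $S(\ell^2_+)\subset Y_+$.

Let $V=\{b\in\ell^2\mid\|b\|<1/2\}$, let $(b^k)$ be a dense sequence in $V$, and put $m_k=16^k$. For $c\in\ell^2$, define $P_m(c)$ using the first $m$ coordinates of $c$. Split the domain of $S$ into consecutive blocks of lengths $m_k$, and set

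$$B=\big\{(w,c)\ \big|\ \|c\|\le1,\ \ w=(8^{-k}z^k)_{k\ge1},\ \ z^k\in P_{m_k}(c-b^k)\text{ for all }k\big\}.$$

The $k$-th block of $w$ has norm at most $2^{-k}$, so $B$ is a bounded closed convex subset of $\ell^2\times\ell^2$. Let $f(w,c)=Sw$ and $g(w,c)=c$.

Since $P_m$ is increasing, the feasible $w$ for $b\in V$ are exactly those with $z^k\in P_{m_k}(b-b^k)$ for all $k$. These sets are nonempty, so the program is bounded on $V$. If $Sw$ is efficient, each $z^k$ is minimal in its set, because otherwise that block could be lowered.

Suppose that $b\mapsto Sw(b)$ is a Lipschitz efficient selection on a nonempty open set $O\subset V$. Then $w$ is Lipschitz on $O$. For infinitely many $k$, the closed ball of radius $3/m_k$ about $b^k$ lies in $O$. For these $k$, (8) shows that the Lipschitz constant of $w$ is at least
$$\frac{8^{-k}/2}{3/m_k}=\frac{2^k}6 .$$
This is impossible. ∎

Part (ii) applies, in particular, to the usual positive cones of $\ell^2$ and $L^2[0,1]$.

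**Theorem 13.** *Let $Y$ be a reflexive Banach space that is not isomorphic to a Hilbert space, and suppose that $Y_+$ has interior points. Take $Z=Y$ and $Z_+=Y_+$. There is a program bounded on a ball about $0$, with $B$ weakly compact and $f,g$ linear and continuous, that has no Lipschitz efficient selection on any neighborhood of $0$.*

**Proof.** A Banach space all of whose closed subspaces are complemented is isomorphic to a Hilbert space [16]. So $Y$ has an uncomplemented closed subspace $E_0$. Choose $u$ and $r>0$ such that $u+b\in\operatorname{int}Y_+$ whenever $\|b\|<r$. The subspace $E=E_0+\mathbb Ru$ is also uncomplemented. Put

$$B=\{x\in E\mid\|x\|\le\|u\|+r\},\qquad f(x)=x,\qquad g(x)=-x,\qquad V=\{\|b\|<r\}.$$

The point $u$ is strictly feasible for every $b\in V$, and the program is bounded on $V$. If $b\in E\cap V$, then $-b$ is feasible and lies below every feasible value. Hence it is the only efficient value.

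Suppose that $y$ is an $L$-Lipschitz efficient selection near $0$, and define $Q_k(b)=-k\,y(b/k)$. For given $b,b'\in Y$ and all large $k$,
$$Q_k(b)\in E,\qquad\|Q_k(b)\|\le L\|b\|,\qquad\|Q_k(b)-Q_k(b')\|\le L\|b-b'\|,$$
and $Q_k(b)=b$ if $b\in E$. The pointwise weak limit along a free ultrafilter is therefore a Lipschitz retraction of $Y$ onto $E$.

By Lindenstrauss's theorem, a reflexive subspace that is a Lipschitz retract of a Banach space is complemented in it [17], [14, Chapter 7]. This is a contradiction. ∎

Theorem 13 concerns the case $Z=Y$. We do not determine for which pairs of different Banach spaces such selections always exist.
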